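\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Strategic Communication via the Gray-Wyner Network:\\ Keyed Common Messages and a Replica Converse}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An informed encoder commits to a code for the Gray-Wyner network, and two decoders with interdependent costs play the Bayes-Nash equilibrium that is worst for it. Bou Rouphael and Le Treust stated an upper and a lower bound on the encoder's optimal cost. We show that the upper bound is false, for two independent reasons. For finite alphabets and arbitrary costs, we prove a new upper bound, valid when both private rates are positive, and a stronger lower bound.

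We then assume that a nonzero nonnegative combination of the decoders' costs is separable in the two actions, and that strictly obedient recommendations exist. Under these assumptions we obtain exact single-letter formulas in three regimes: one private rate tends to zero while the other two rates are arbitrary and positive; both private rates are at least the logarithm of the size of the smaller action set; only the total rate is constrained. The last regime is also solved for supermodular games with a monotone encoder cost. The two bounds do not meet for every game.
\end{abstract}

\section{Introduction}

We consider an encoder that observes an i.i.d. source and steers two decoders through the network of Gray and Wyner \cite{GW}. A link of rate $R_0$ reaches both decoders, and a link of rate $R_i$ reaches decoder $i$ only. Each agent has its own cost, which depends on the source and on both actions. We look for the least cost that the encoder can guarantee by committing to a code.

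Persuasion with commitment is due to Kamenica and Gentzkow \cite{KG}, and Le Treust and Tomala \cite{LT} solved its rate-limited version with one decoder. For interacting receivers without rate limits, the equilibrium outcomes are the Bayes correlated equilibria of Bergemann and Morris \cite{BM}; worst-case selection is studied in \cite{MOT}. Bou Rouphael and Le Treust treated the case $R_2=0$, in which one decoder sees everything the other sees, in \cite{BL21,BL22}. They turned to the full network in \cite{BL}, where Theorem~1 states two single-letter bounds. We know of no later improvement of these bounds.

In this paper, we replace both bounds (Theorem~\ref{thm:bounds}). In the upper bound, the common auxiliary variable of \cite{BL} becomes a pair $(S_1,S_2)$. The pair travels on the common link at its joint rate $I(U;S_1,S_2)$, yet decoder $i$ reads only $S_i$. This takes a bounded number of private bits. In the lower bound, each decoder's belief about the other is sampled repeatedly, and we limit what these samples can reveal about the source.

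Under conditions (A1) and (A2) below, which concern only the decoders' costs, the two arguments match in several regimes (Theorem~\ref{thm:exact}). These include the limit $R_2\downarrow0$ for all $R_0,R_1>0$. Under a total rate budget they also match for supermodular games with a monotone encoder cost (Theorem~\ref{thm:budget}). Appendix~\ref{app:ex} gives two counterexamples to the upper bound of \cite{BL}. We do not determine the optimal cost at all rates, and Example~3 shows that our lower bound is not tight for every game.

Several ideas come from earlier work. Lehrer and Sorin \cite{LS} used private keys to carry private recommendations in a public message. Kuwahara, Mikami and Yamamoto \cite{KMY} do so with exogenous types, and also cover worst-case selection in supermodular games. Neither work has a rate constraint. Schieler and Cuff \cite{SC} showed that a key of bounded size can almost hide each letter of a long block from an eavesdropper. Our two keys are correlated, so that each decoder keeps a prescribed belief about the other's symbol. We also use mutual covering as in \cite{CPC}, the likelihood encoder \cite{SCP}, the pinning argument of \cite{Mon,RT}, and belief-invariant equilibria \cite{Liu,BMV}.

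\subsection{Notations}
All alphabets are finite and logarithms are binary. The source law $P_U$ has full support. We always take $\{i,j\}=\{1,2\}$, and $c_i(u,v_i,v_j)$ means $c_i(u,v_1,v_2)$. We write $\bR=(R_0,R_1,R_2)$, $R_\Sigma=R_0+R_1+R_2$ and $\|c_e\|=\max|c_e|$. The triple $\bR+\delta$ has each rate raised by $\delta$. For $A\subseteq\{1,2\}$, put $R_A=\sum_{i\in A}R_i$ and $W_A=(W_i)_{i\in A}$. Markov chains are written $X-Y-Z$. The index $T$ is uniform on $\{1,\dots,n\}$ and independent of all other variables.

\section{System Model}

The model is that of \cite{BL}. The costs are $c_e,c_1,c_2:\mathcal U\times\mathcal V_1\times\mathcal V_2\to\mathbb R$.

\begin{definition}
An encoding $\sigma$ maps $U^n$ at random to $(M_0,M_1,M_2)$, where $M_a$ takes at most $2^{\lfloor nR_a\rfloor}$ values. Decoder $\mathcal D_i$ knows $\sigma$, draws $V_i^n$ from a kernel $\tau_i(\cdot|M_0,M_i)$, and pays $\frac1n\sum_t\E c_i(U_t,V_{1,t},V_{2,t})$. With $BNE(\sigma)$ the set of Bayes-Nash equilibria of this game,
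\[
\Gamma_e^n(\bR)=\inf_\sigma\max_{(\tau_1,\tau_2)\in BNE(\sigma)}\frac1n\sum_{t=1}^n\E c_e(U_t,V_{1,t},V_{2,t}).
\]
We put $\underline\Gamma=\liminf_n\Gamma_e^n$ and $\overline\Gamma=\limsup_n\Gamma_e^n$.
\end{definition}

\begin{definition}
An information structure is a law $Q$ of $(U,Y_1,Y_2)$ with $U\sim P_U$; $Y_i$ is the type of $\mathcal D_i$. An extension of $Q$ to $(U,Y_1,Y_2,V_1,V_2)$ is \emph{obedient} if, for all $i,y_i,v_i,v_i'$,
\begin{equation}\label{eq:ob}
\E\Big[\one\{Y_i=y_i,V_i=v_i\}\big(c_i(U,v_i',V_j)-c_i(U,v_i,V_j)\big)\Big]\ge0 .
\end{equation}
An obedient extension is
\begin{itemize}
\item a \emph{Bayes-Nash equilibrium} if it has the form $Q\,Q_{V_1|Y_1}Q_{V_2|Y_2}$;
\item a \emph{belief-invariant equilibrium} if $V_i-Y_i-(U,Y_j)$ for $i=1,2$;
\item a \emph{Bayes correlated equilibrium} (BCE) if the types are constant.
\end{itemize}
Let $F(Q)\le\bar F(Q)$ be the largest values of $\E c_e$ over Bayes-Nash and over belief-invariant equilibria, respectively.
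\end{definition}

We use three elementary facts. First, obedience survives when $Y_i$ is replaced by a variable generated from $(Y_i,V_i)$ with independent randomness, since the new inequalities are nonnegative combinations of \eqref{eq:ob}. Second, on fixed alphabets, obedience and Markov chains are closed conditions on the joint law. Hence $\bar F$ is upper semicontinuous. Third, as observed in \cite{BL},
\begin{equation}\label{eq:stage}
\max_{BNE(\sigma)}\frac1n\sum_t\E c_e(U_t,V_{1,t},V_{2,t})=\frac1n\sum_tF\big(P^\sigma_{U_t,(M_0,M_1),(M_0,M_2)}\big).
\end{equation}
Indeed, the costs at stage $t$ depend only on the $t$-th marginals of $\tau_1,\tau_2$, and these can be chosen separately for each $t$.

\section{Main Result}

We first recall \cite[Theorem 1]{BL}. For types $Y_i=(W_0,W_i)$, let $\hat\Gamma_e$ be the infimum of $F(Q)$ subject to $I(U;W_0)\le R_0$ and $I(U;W_0,W_i)\le R_0+R_i$. Let $\Gamma_e^\star$ be the same infimum with the added chain $W_1-(U,W_0)-W_2$. The claim is that $\Gamma_e^n\ge\hat\Gamma_e$ and $\overline\Gamma\le\Gamma_e^\star$. Cardinality bounds are also stated in \cite{BL}, but its converse does not derive them, so we read $\hat\Gamma_e$ without them. Our counterexamples respect them.

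\begin{definition}
$\mathbb Q^+(\bR)$ is the set of information structures with types $Y_i=(S_i,W_i)$ such that, with $S=(S_1,S_2)$ and $J=I(W_1;W_2|S)$,
\begin{gather}
W_1-S_1-S_2,\qquad W_2-S_2-S_1,\label{eq:chains}\\
I(U;S)\le R_0,\quad I(U;S,W_i)\le R_0+R_i,\quad I(U;S,W_1,W_2)+J\le R_\Sigma,\quad J\le R_i\quad(i=1,2).\label{eq:rates}
\end{gather}
\end{definition}

\begin{definition}
Consider a structure with types $Y_i=(W_0,W_i)$. A \emph{replica} of $\mathcal D_i$ is a sample from its belief $Q_{W_j|W_0W_i}$, drawn with independent randomness. Let $Z^L=(Z_{i,a})_{i\le2,\,a\le L}$ consist of $L$ replicas of each decoder, and put
\[
\Delta=\min\{R_1,\ R_2,\ R_\Sigma-I(U;W_0,W_1,W_2)\}.
\]
The structure belongs to $\mathbb Q^-(\bR)$ if $\Delta\ge0$ and
\begin{equation}\label{eq:rep}
I(U;W_0,W_A,Z^L)\le R_0+R_A+2L\Delta\qquad\text{for all }A\subseteq\{1,2\},\ L\ge0 .
\end{equation}
\end{definition}

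\begin{theorem}\label{thm:bounds}
For arbitrary costs,
\begin{align*}
\overline\Gamma(\bR)&\le\inf_{Q\in\mathbb Q^+(\bR)}\bar F(Q)&&\text{if }R_0\ge0\text{ and }R_1,R_2>0,\\
\Gamma_e^n(\bR)&\ge\inf_{Q\in\mathbb Q^-(\bR)}F(Q)\ \ge\ \hat\Gamma_e(\bR)&&\text{for all }\bR\text{ and }n .
\end{align*}
\end{theorem}

\begin{remark}
The bound $\overline\Gamma\le\Gamma_e^\star$ fails because it has no sum-rate constraint (Example~1). It also fails at arbitrarily large rates, because the decoders can correlate their actions through the other letters of the block (Example~3). So $\bar F$ cannot be replaced by $F$ in the upper bound. The inequalities \eqref{eq:rep} with $L\ge1$ strictly improve on those with $L=0$ (Example~2).
\end{remark}

\begin{remark}
The codebook of \cite{BL} is built for $R_0\ge I(U;W_0)$, $R_i\ge I(U;W_i|W_0)$ and $W_1-(U,W_0)-W_2$. Every such law lies in $\mathbb Q^+(\bR)$ with $S_1=S_2=W_0$. Indeed, $J\le I(U;W_i|W_0)$ and $I(U;W_1,W_2|W_0)+J=\sum_iI(U;W_i|W_0)$.
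\end{remark}

The exact results involve two programs.

\begin{definition}
Let $\Phi(R)$ be the minimum of $\E c_e$ over BCE with $I(U;V_1,V_2)\le R$. Let $\Psi(\bR)$ be the infimum of $\E c_e$ over laws of $(U,S_1,S_2,V_1,V_2)$, with $U\sim P_U$, that are obedient for the types $S_1,S_2$ and satisfy
\[
V_1-S_1-S_2-V_2,\qquad I(U;S_1,S_2,V_A)\le R_0+R_A\quad\text{for all }A\subseteq\{1,2\}.
\]
\end{definition}

An equilibrium of the game without information is feasible in both programs, and $\Psi(\bR)\ge\Phi(R_\Sigma)$. The first program is convex. For $R_0>0$, the second is approximated within $O(1/q)$ by a program with $|\mathcal S_i|\le(q+1)^{|\mathcal V_i|}$; see \eqref{eq:approx}. We consider the following conditions.
\begin{itemize}
\item[(A1)] There are $\lambda_1,\lambda_2\ge0$, not both zero, such that $\lambda_1c_1+\lambda_2c_2$ has the form $g_1(u,v_1)+g_2(u,v_2)$.
\item[(A2)] Some law of $(U,V_1,V_2)$, with any $U$-marginal and constant types, satisfies \eqref{eq:ob} strictly for all $i$ and $v_i'\ne v_i$.
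\item[(A3)] The action sets are totally ordered, $c_i(u,v_i',v_j)-c_i(u,v_i,v_j)$ is nonincreasing in $v_j$ whenever $v_i'>v_i$, and $c_e$ is nonincreasing in each action.
\end{itemize}
Condition (A1) holds if at least one decoder's cost ignores the other's action. It also holds for zero-sum and strategically zero-sum decoders \cite{MV}. If both costs ignore the other's action, (A2) holds as soon as each action is the unique best response to some belief: average over these beliefs, with both decoders responding optimally. Neither (A1) nor (A2) restricts $c_e$.

\begin{theorem}\label{thm:exact}
Assume (A1) and (A2).
\begin{itemize}
\item[(a)] For all $R_0,R_1>0$,
\[
\lim_{R_2\downarrow0}\underline\Gamma(\bR)=\lim_{R_2\downarrow0}\overline\Gamma(\bR)=\Psi(R_0,R_1,0).
\]
\item[(b)] Let $R_0,R_1,R_2>0$, and suppose that $\Phi(R)>\Phi(R_\Sigma)$ for all $R<R_\Sigma$. Then $\Gamma_e^n(\bR)\ge\Phi(R_\Sigma)$, and $\Gamma_e^n(\bR)\to\Phi(R_\Sigma)$ if and only if $\Psi(\bR)=\Phi(R_\Sigma)$.
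\item[(c)] If $R_1,R_2\ge\log|\mathcal V_1|>0$, then $\Gamma_e^n(\bR)$ converges to the minimum of $\E c_e$ over BCE with $I(U;V_2)\le R_0+R_2$.
\end{itemize}
The same statements hold with the decoders exchanged.
\end{theorem}

Part (b) identifies the ways of dividing a binding total rate that lose nothing. It is the strategic form of the question behind Wyner's common information \cite{Wy}.

\begin{theorem}\label{thm:budget}
Let $R>0$. Assume either (A1) and (A2), or (A3). Then
\[
\lim_{n\to\infty}\ \inf_{\bR:\,R_\Sigma\le R}\Gamma_e^n(\bR)=\lim_{r\downarrow0}\overline\Gamma(R-2r,r,r)=\inf_{Q:\,I(U;Y_1,Y_2)\le R}F(Q).
\]
Under (A1) and (A2), this value is $\Phi(R)$.
\end{theorem}

In these games it is therefore optimal to put almost all of the budget on the common link, even when the best information structure is not public.

\section{Achievability Proof of Theorem \ref{thm:bounds}}

The proof has four steps. We reduce to strict rate inequalities and a rational law of $S$. We build a keyed superposition code. We control each decoder's belief about the source and about the other decoder. Finally, we pass to the limit in the equilibrium conditions.

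\subsection{Two Reductions}

\begin{lemma}\label{lem:slack}
If $0<\theta<1$ and $\theta R_i'+(\theta R_0'-R_0)^+<R_i$ for $i=1,2$, then $\overline\Gamma(\bR)\le\overline\Gamma(\bR')+2(1-\theta)\|c_e\|$. In particular, $\overline\Gamma(\bR)\le\sup_{\delta>0}\overline\Gamma(\bR+\delta)$ if $R_1,R_2>0$.
\end{lemma}
\begin{proof}
Encode the first $\lfloor\theta n\rfloor$ letters with a code of rates $\bR'$ and ignore the others. At most $n(\theta R_0'-R_0)^++1$ common bits do not fit on the common link. Copy them onto both private links, which is possible for large $n$. Each decoder receives exactly what it receives in the short code, so \eqref{eq:stage} gives the first claim. For the second, take $\bR'=\bR+\delta$ with $2\delta<(1-\theta)\min(R_1,R_2)$, and let $\theta\to1$.
\end{proof}

It thus suffices to prove $\overline\Gamma(\bR)\le\bar F(Q)$ when all inequalities in \eqref{eq:rates} are strict.

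We may also assume that $Q_S$ is rational. To see this, lower each $Q_S(s)$ slightly to a rational number, keeping $Q_{UW_1W_2|S}$. On the removed mass, leave $U$ unchanged and set $S_1,S_2,W_1,W_2$ to a new symbol. This preserves $P_U$ and \eqref{eq:chains}. As the removed mass tends to zero, the new law tends to $Q$. The strict inequalities then persist, and $\bar F$ is upper semicontinuous.

\subsection{Codebook Generation}

Choose $d$ so that $dQ_S$ is integer valued. Let $\mathcal K$ be the set of pairs $k=(k_1,k_2)\in\mathcal S_1^d\times\mathcal S_2^d$ with joint empirical distribution $Q_S$. We call $k_i$ the \emph{key} of $\mathcal D_i$, and write $k(x)=(k_1(x),k_2(x))$ for $x\in\{1,\dots,d\}$. Then:
\begin{itemize}
\item[(K1)] For fixed $k\in\mathcal K$ and uniform $X$, we have $k(X)\sim Q_S$.
\item[(K2)] For fixed $x$ and $K$ uniform on $\mathcal K$, the law of $K_j(x)$ given $K_i=k_i$ is $Q_{S_j|S_i}(\cdot|k_i(x))$.
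\end{itemize}
Property (K2) follows from the symmetry among the positions where $k_i$ takes the same value.

Put $N_0=2^{\lfloor nR_0\rfloor}$ and $N_i=\lfloor2^{\lfloor nR_i\rfloor}/|\mathcal S_i|^d\rfloor$. A private message is a pair $m_i=(k_i,l_i)$ with $1\le l_i\le N_i$. For each $m_0\le N_0$, draw an independent uniform word $X^n(m_0)\in\{1,\dots,d\}^n$. For each $(m_0,m_i)$, set $S_{i,t}=k_i(X_t(m_0))$ and draw the letters $W_{i,t}\sim Q_{W_i|S_i}(\cdot|S_{i,t})$, all conditionally independently. Once the codebook is fixed, $Y_{i,t}=(S_{i,t},W_{i,t})$ is a function of $(m_0,m_i)$.

Let $\pi$ be the uniform law on the triples $m=(m_0,m_1,m_2)$ with $k\in\mathcal K$. Define
\[
\rho(m)=\prod_{t=1}^n\frac{Q(W_{1,t},W_{2,t}|S_t)}{Q(W_{1,t}|S_t)\,Q(W_{2,t}|S_t)},\qquad
\mu(m,u^n)=\pi(m)\,\rho(m)\prod_{t=1}^nQ(u_t|Y_{1,t},Y_{2,t}).
\]
The measure $\mu$ need not have mass one. The encoder uses $\sigma(m|u^n)=\mu(m,u^n)/\mu(u^n)$, and uses $\pi$ if $\mu(u^n)=0$. The resulting law $P^\sigma$ of $(M_0,M_1,M_2,U^n)$ satisfies
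\begin{equation}\label{eq:tv}
\|P^\sigma-\mu\|_1=\|P_U^n-\mu_{U^n}\|_1 .
\end{equation}

\subsection{Control of Beliefs}

\begin{lemma}\label{lem:cover}
For $i=1,2$, the expectations over the codebook of the following quantities tend to zero:
\begin{gather}
\|P_U^n-\mu_{U^n}\|_1,\label{eq:c1}\\
\frac1n\sum_t\sum_{m_0,m_i,u,y}\Big|\mu(m_0,m_i,U_t=u,Y_{j,t}=y)-\pi(m_0,m_i)\,Q_{UY_j|Y_i}(u,y|Y_{i,t})\Big|,\label{eq:c2}\\
\|\pi_{Y_{i,T}}-Q_{Y_i}\|_1.\label{eq:c3}
\end{gather}
\end{lemma}
The proof is in Appendix~\ref{app:cover}. We fix a sequence of codebooks along which all these quantities tend to zero.

\subsection{Analysis of Bayes-Nash Equilibria}

Take a worst equilibrium in $BNE(\sigma)$, and let $P^{(n)}$ be the law of $(U_T,Y_{1,T},Y_{2,T},V_{1,T},V_{2,T})$. Its alphabets do not depend on $n$, and the encoder's cost is $\E_{P^{(n)}}c_e$. Since $\mathcal D_i$ knows $Y_{i,t}$ and responds optimally at each stage, $P^{(n)}$ is obedient.

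Apply the stage kernels of $\tau_i$ to both measures in \eqref{eq:c2}, and use \eqref{eq:tv}. The $(U,Y_1,Y_2,V_i)$-marginal of $P^{(n)}$ is then within $o(1)$ of a law of the form
\[
p_n(y_i,v_i)\,Q(u,y_j|y_i),
\]
where the first marginal of $p_n$ is $\pi_{Y_{i,T}}$. By \eqref{eq:c3}, every limit point of $(P^{(n)})$ extends $Q$ and satisfies $V_i-Y_i-(U,Y_j)$ for $i=1,2$. It is also obedient, so it is a belief-invariant equilibrium of $Q$. Hence $\overline\Gamma(\bR)\le\bar F(Q)$. \qed

\section{Converse Proof of Theorem \ref{thm:bounds}}

Fix $n$ and $\sigma$. As in \cite{BL}, let $Q$ be the law of $U=U_T$, $W_0=(M_0,T)$ and $W_i=M_i$. Both types contain $T$, so by \eqref{eq:stage} the worst equilibrium cost of $\sigma$ equals $F(Q)$. We show that $Q\in\mathbb Q^-(\bR)$.

Since the source is i.i.d., $nI(U_T;G,T)\le I(U^n;G)$ whenever $(U^n,G)$ is independent of $T$. Put $\delta=\frac1nI(M_1;M_2|M_0)$. Then $\delta\le\min(R_1,R_2)$, and
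\[
nI(U;W_0,W_1,W_2)\le H(M_0,M_1,M_2)=H(M_0)+H(M_1|M_0)+H(M_2|M_0)-n\delta\le n(R_\Sigma-\delta).
\]
Thus $0\le\delta\le\Delta$.

The replicas $Z_{i,a}$ are drawn from $P^\sigma_{M_j|M_0M_i}$, which does not involve $T$. Given the three messages, they are independent of each other and of $U^n$. Moreover, $(M_0,M_i,Z_{i,a})$ has the law of $(M_0,M_i,M_j)$. Therefore
\[
I(U^n;Z^L|M_0)\le I(M_1,M_2;Z^L|M_0)\le\sum_{i,a}\big(H(Z_{i,a}|M_0)-H(Z_{i,a}|M_0,M_i)\big)=2Ln\delta .
\]
It follows that
\[
nI(U;W_0,W_A,Z^L)\le H(M_0)+I(U^n;Z^L|M_0)+H(M_A)\le n(R_0+R_A+2L\Delta),
\]
which is \eqref{eq:rep}. The case $L=0$ contains the constraints that define $\hat\Gamma_e$, and this gives the last inequality of the theorem. \qed

\section{Proofs of Theorems \ref{thm:exact} and \ref{thm:budget}}

\subsection{Achievability for Obedient Laws}

\begin{lemma}\label{lem:unique}
Assume (A1). Let $W_i\in\mathcal V_i$ be a function of $Y_i$. Suppose that, for $i=1,2$ and at every type of positive probability, $W_i$ is the unique best response to $W_j$. Then $\bar F(Q)=\E c_e(U,W_1,W_2)$.
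\end{lemma}
\begin{proof}
In a belief-invariant equilibrium, put
\[
\alpha_i=\E[c_i(U,V_i,W_j)-c_i(U,W_i,W_j)],\qquad\beta_i=\E[c_i(U,W_i,V_j)-c_i(U,V_i,V_j)].
\]
Obedience gives $\beta_i\ge0$. The chain $V_i-Y_i-(U,Y_j)$ and the hypothesis give $\alpha_i\ge0$, with equality only if $V_i=W_i$ almost surely. Also $\alpha_i+\beta_i=\Xi(c_i)$, where
\[
\Xi(f)=\E[f(U,V_1,W_2)+f(U,W_1,V_2)-f(U,W_1,W_2)-f(U,V_1,V_2)].
\]
By (A1), $\lambda_1\Xi(c_1)+\lambda_2\Xi(c_2)=0$. Say $\lambda_2>0$. Then $\alpha_2=0$, so $V_2=W_2$. This forces $\Xi(c_1)=0$, so $V_1=W_1$.
\end{proof}

Under (A2) there is a BCE $Q^\circ$, with marginal $P_U$, for which all inequalities \eqref{eq:ob} with $v_i'\ne v_i$ are strict. Indeed, let $P$ be the law in (A2). For small $\varepsilon>0$, write $P_U$ as $\varepsilon$ times the $U$-marginal of $P$ plus $1-\varepsilon$ times another prior. Then mix $P$ with an equilibrium of the game without information for that prior.

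\begin{lemma}\label{lem:ach}
Assume (A1), (A2) and $R_1,R_2>0$. Let a law $Q$ of $(U,S_1,S_2,V_1,V_2)$ be obedient for the types $S_i$, and lie in $\mathbb Q^+(\bR)$ with $W_i=V_i$. Then $\overline\Gamma(\bR)\le\E_Qc_e$. In particular, $\overline\Gamma(\bR)\le\Psi(\bR)$.
\end{lemma}
\begin{proof}
Let $Q^\varepsilon=(1-\varepsilon)Q+\varepsilon\,Q_S\otimes Q^\circ$. Since $Q^\varepsilon(v_i|s)=(1-\varepsilon)Q(v_i|s_i)+\varepsilon Q^\circ(v_i)$, the chains \eqref{eq:chains} hold. Given $\delta>0$, continuity gives $Q^\varepsilon\in\mathbb Q^+(\bR+\delta)$ for small $\varepsilon$. Under $Q^\varepsilon$, obedience is strict at every $(s_i,v_i)$ with $Q(s_i)>0$. Lemma~\ref{lem:unique} and Theorem~\ref{thm:bounds} then give $\overline\Gamma(\bR+\delta)\le\E_{Q^\varepsilon}c_e$. Let $\varepsilon\to0$ and apply Lemma~\ref{lem:slack}.

Finally, the chain $V_1-S_1-S_2-V_2$ implies \eqref{eq:chains} and $J=0$. So every law feasible for $\Psi(\bR)$ qualifies.
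\end{proof}

\subsection{From Replicas to a Markov Chain}

This subsection makes no assumption on the costs. For a law $Q$ of $(U,S_1,S_2,V_1,V_2)$, put
\[
\gamma(Q)=H(V_1|S_1)+H(V_2|S_2)-H(V_1,V_2|S)=I(V_1;S_2|S_1)+I(V_2;S_1,V_1|S_2).
\]
This is the minimum of $D(Q_{SV_1V_2}\|P)$ over laws $P$ with $V_1-S_1-S_2-V_2$. The minimum is attained at $Q^\times=Q_SQ_{V_1|S_1}Q_{V_2|S_2}$. Let $\kappa=(|\mathcal V_1|+|\mathcal V_2|)/\ln2$.

\begin{lemma}\label{lem:quant}
Let $Q$ be obedient for the types $S_i$, and let $q\ge1$. Let $\tilde S_i$ be the empirical distribution of $V_i$ together with $q-1$ further independent samples from $Q_{V_i|S_i}(\cdot|S_i)$. Then $\tilde S_i$ lies in a fixed set of size at most $(q+1)^{|\mathcal V_i|}$. The law $\tilde Q$ of $(U,\tilde S_1,\tilde S_2,V_1,V_2)$ is obedient, and
\[
\gamma(\tilde Q)\le\gamma(Q),\qquad I(U;\tilde S,V_A)\le I(U;S,V_A)+\kappa/q\quad\text{for all }A .
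\]
\end{lemma}
\begin{proof}
Obedience is kept because $\tilde S_i$ is generated from $(S_i,V_i)$.

Apply the same two kernels to $Q^\times$. Given $S$, the two lists of $q$ samples are then independent, and each list is i.i.d. So the resulting law satisfies $P(v_1,v_2|\tilde s)=\tilde s_1(v_1)\tilde s_2(v_2)$, and hence $V_1-\tilde S_1-\tilde S_2-V_2$. Data processing for divergence gives $\gamma(\tilde Q)\le\gamma(Q)$.

Returning to $Q$, we have
\[
I(U;\tilde S|S,V_A)\le I(V_1,V_2;\tilde S|S)\le\sum_iI(V_i;\tilde S_i|S_i).
\]
Given $(S_i,\tilde S_i)$, the law of $V_i$ is $\tilde S_i$. With $p=Q_{V_i|S_i}(\cdot|S_i)$, this gives
\[
I(V_i;\tilde S_i|S_i)=\E D(\tilde S_i\|p)\le\frac1{\ln2}\,\E\sum_{v:\,p(v)>0}\frac{(\tilde S_i(v)-p(v))^2}{p(v)}\le\frac{|\mathcal V_i|}{q\ln2}.\qedhere
\]
\end{proof}

Let $\Psi_q(\bR)$ be the program $\Psi(R_0+\kappa/q,R_1,R_2)$ restricted to $|\mathcal S_i|\le(q+1)^{|\mathcal V_i|}$. For $R_0>0$,
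\begin{equation}\label{eq:approx}
\Psi(\bR)-\frac{2\kappa\|c_e\|}{qR_0}\le\Psi_q(\bR)\le\Psi(\bR).
\end{equation}
The right inequality is Lemma~\ref{lem:quant}. For the left one, use a law feasible for $\Psi_q$ with probability $R_0/(R_0+\kappa/q)$, and an equilibrium without information otherwise. Make this choice independently of $U$ and record it in both $S_1$ and $S_2$. Each mutual information is multiplied by that probability, so the mixture is feasible for $\Psi(\bR)$.

\begin{lemma}\label{lem:pin}
Let $\bR^\nu\to\bR$ with $R_0>0$. Let $Q^\nu\in\mathbb Q^-(\bR^\nu)$ have $\Delta^\nu\to0$. Then $\liminf_\nu F(Q^\nu)\ge\Psi(\bR)$.
\end{lemma}
\begin{proof}
Pass to a subsequence along which $F(Q^\nu)$ tends to its lower limit. Choose integers $L=L^\nu\to\infty$ with $L\Delta^\nu\to0$. For each $\nu$, let $(V_1,V_2)$ be a Bayes-Nash equilibrium of cost $F(Q^\nu)$, randomized independently of the replicas. By the chain rule,
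\[
\sum_{a=0}^{L-1}I(V_i;Z_{i,a+1}|W_0,Z_{i,1},\dots,Z_{i,a})\le\log|\mathcal V_i| .
\]
Choose an index $a_i$ whose term is at most $\frac1L\log|\mathcal V_i|$, and put $S_i=(W_0,Z_{i,1},\dots,Z_{i,a_i})$.

Given $(W_0,W_i)$, the variables $W_j$ and $Z_{i,a_i+1}$ have the same law, and each is independent of $(S_i,V_i)$. Hence
\[
I(V_i;W_j|S_i)=I(V_i;Z_{i,a_i+1}|S_i)\le\tfrac1L\log|\mathcal V_i| .
\]
The pair $(S_j,V_j)$ is generated from $(W_0,W_j)$ with independent randomness. So $I(V_i;S_j,V_j|S_i)$ obeys the same bound, and the law of $(U,S_1,S_2,V_1,V_2)$ has $\gamma\le\frac1L\log(|\mathcal V_1||\mathcal V_2|)$. This law is obedient for the types $S_i$, and by \eqref{eq:rep},
\[
I(U;S,V_A)\le I(U;W_0,W_A,Z^L)\le R_0^\nu+R_A^\nu+2L\Delta^\nu .
\]

Now fix $q$ and apply Lemma~\ref{lem:quant}. The resulting laws live on fixed alphabets and still have cost $F(Q^\nu)$. Any limit point is obedient, has $\gamma=0$, and satisfies the rate constraints of $\Psi_q(\bR)$. Thus $\lim_\nu F(Q^\nu)\ge\Psi_q(\bR)$. Let $q\to\infty$ in \eqref{eq:approx}.
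\end{proof}

\subsection{Proof of Theorem \ref{thm:exact}}

(a) Lemma~\ref{lem:ach} gives $\overline\Gamma(\bR)\le\Psi(\bR)\le\Psi(R_0,R_1,0)$ for every $R_2>0$. Every structure in $\mathbb Q^-(\bR)$ has $0\le\Delta\le R_2$. Theorem~\ref{thm:bounds} and Lemma~\ref{lem:pin} therefore give $\liminf_{R_2\downarrow0}\inf_n\Gamma_e^n(\bR)\ge\Psi(R_0,R_1,0)$.

(b) Let $Q\in\mathbb Q^-(\bR)$. Each Bayes-Nash equilibrium of $Q$ induces a BCE with $I(U;V_1,V_2)\le I(U;W_0,W_1,W_2)\le R_\Sigma-\Delta$. So
\begin{equation}\label{eq:excess}
F(Q)\ge\Phi(R_\Sigma-\Delta)\ge\Phi(R_\Sigma).
\end{equation}
This proves the lower bound. Together with Lemma~\ref{lem:ach}, it gives convergence when $\Psi(\bR)=\Phi(R_\Sigma)$.

Conversely, suppose that $\Gamma_e^n(\bR)\to\Phi(R_\Sigma)$. Theorem~\ref{thm:bounds} provides $Q^\nu\in\mathbb Q^-(\bR)$ with $F(Q^\nu)\to\Phi(R_\Sigma)$. By \eqref{eq:excess} and the hypothesis on the nonincreasing function $\Phi$, we get $\Delta^\nu\to0$. Lemma~\ref{lem:pin} gives $\Psi(\bR)\le\Phi(R_\Sigma)$, and the reverse inequality always holds.

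(c) The lower bound follows from $I(U;V_2)\le I(U;W_0,W_2)\le R_0+R_2$. For the upper bound, take a BCE with $I(U;V_2)\le R_0+R_2$, and let $S$ be constant. Both $I(U;V_1)$ and $J=I(V_1;V_2)$ are at most $\log|\mathcal V_1|$, and
\[
I(U;V_1,V_2)+J=I(U;V_2)+I(V_1;U,V_2)\le R_\Sigma .
\]
So Lemma~\ref{lem:ach} applies. \qed

\subsection{Proof of Theorem \ref{thm:budget}}

Let $f$ and $\bar f$ be the infima of $F$ and $\bar F$ over structures with $I(U;Y_1,Y_2)\le R$. Theorem~\ref{thm:bounds} gives $\Gamma_e^n(\bR)\ge f$ whenever $R_\Sigma\le R$. With $S_i=Y_i$ and constant $W_i$, each of these structures lies in $\mathbb Q^+(R,r,r)$. For $0<r<R/2$, Theorem~\ref{thm:bounds} and Lemma~\ref{lem:slack} with $\theta=1-2r/R$ give
\[
\overline\Gamma(R-2r,r,r)\le\bar f+4r\|c_e\|/R .
\]
It remains to show that $\bar f\le f$.

Assume (A1) and (A2). As in \eqref{eq:excess}, $f\ge\Phi(R)$. After mixing $Q^\circ$ with an equilibrium without information, we may assume that $I(U;V_1,V_2)\le R$ under $Q^\circ$. Mix a minimizer for $\Phi(R)$ with a small positive weight of $Q^\circ$, and take the recommended actions as types. The rate constraint holds by convexity, and Lemma~\ref{lem:unique} applies. Hence $\bar f\le\Phi(R)$.

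Assume (A3). We use the monotone iteration of Milgrom and Roberts \cite{MR}. Fix $Q$. Let $b_i^0\equiv\min\mathcal V_i$, and let $b_i^{\nu+1}(y_i)$ be the least best response of type $y_i$ to the strategy $b_j^\nu$. Suppose that $V_j\ge b_j^\nu(Y_j)$ almost surely. For $v<b=b_i^{\nu+1}(y_i)$,
\begin{equation}\label{eq:super}
c_i(U,b,V_j)-c_i(U,v,V_j)\le c_i(U,b,b_j^\nu(Y_j))-c_i(U,v,b_j^\nu(Y_j)),
\end{equation}
and the right side has negative mean given $Y_i=y_i$.

Taking $V_j=b_j^{\nu+1}(Y_j)$ in \eqref{eq:super} shows inductively that $b^\nu$ is nondecreasing in $\nu$. So it stabilizes at a Bayes-Nash equilibrium $b^\infty$. In a belief-invariant equilibrium, conditioning further on $V_i=v$ does not change the mean of the right side of \eqref{eq:super}. Obedience and induction then give $V_i\ge b_i^\infty(Y_i)$ almost surely. Since $c_e$ is nonincreasing, $\bar F(Q)=F(Q)$. \qed

\appendices

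\section{Proof of Lemma \ref{lem:cover}}\label{app:cover}

Since $R_i>J\ge0$, we have $\frac1n\log N_a\to R_a$ for $a=0,1,2$. Choose $\eta>0$ smaller than every slack in \eqref{eq:rates}. For $k\in\mathcal K$, let
\[
Q^k(x,u,w_1,w_2)=\tfrac1d\,Q(u,w_1,w_2|S=k(x)).
\]
By (K1), the tuple $(U,k(X),W_1,W_2)$ has law $Q$ under $Q^k$.

\emph{Quantity \eqref{eq:c1}.} Let $U^n\sim P_U^n$ be independent of the codebook, and put
\[
\Lambda(m)=\rho(m)\prod_t\frac{Q(U_t|Y_{1,t},Y_{2,t})}{P_U(U_t)} .
\]
It suffices to show, for each fixed $k$, that the average $\bar\Lambda$ of $\Lambda(m)$ over $(m_0,l_1,l_2)$ tends to $1$ in $L^1$.

By \eqref{eq:chains}, $Q(w_i|s)=Q(w_i|s_i)$. So $\Lambda(m)$ is the density of $(Q^k)^{\otimes n}$ with respect to the actual law of the tuple $(X^n,U^n,W_1^n,W_2^n)$ indexed by $m$. In particular, $\E[\Lambda|U^n]=1$. For $A\subseteq\{1,2\}$, the variable $\Lambda_A=\E[\Lambda|X^n,U^n,W_A^n]$ is the corresponding marginal density, which is a product over $t$. Under $(Q^k)^{\otimes n}$, the law of large numbers gives $\frac1n\log\Lambda_A\to I_A$ in probability, where
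\[
I_\emptyset=I(U;S),\qquad I_{\{i\}}=I(U;S,W_i),\qquad I_{\{1,2\}}=I(U;S,W_1,W_2)+J .
\]
Let $\Lambda'=\Lambda\,\one\{\Lambda_A\le2^{n(I_A+\eta)}\text{ for all }A\}$. Then $\E[\Lambda-\Lambda']\to0$ and $\E[\Lambda'|X^n,U^n,W_A^n]\le2^{n(I_A+\eta)}$.

Given $U^n$, terms with different $m_0$ are independent. Suppose that $m$ and $m'$ share $m_0$, and share exactly the $l_i$ with $i\in A$. Their terms are conditionally independent given $(X^n,U^n,W_A^n)$, so $\E[\Lambda'(m)\Lambda'(m')]\le2^{n(I_A+\eta)}$. Counting such pairs, we find for the average $\bar\Lambda'$ that
\[
\E\operatorname{Var}(\bar\Lambda'|U^n)\le\sum_A\frac{2^{n(I_A+\eta)}}{N_0\prod_{i\in A}N_i}\to0 .
\]
Finally, $\E|\bar\Lambda-1|\le2\,\E[\Lambda-\Lambda']+(\E\operatorname{Var}(\bar\Lambda'|U^n))^{1/2}\to0$.

\emph{Quantity \eqref{eq:c2}.} By symmetry, take $i=1$. Fix $k,m_0,l_1,t$ and $w\in\mathcal W_2$. Given $(X^n,W_1^n)$, the variables $\rho(m)\one\{W_{2,t}=w\}$, for $1\le l_2\le N_2$, are i.i.d. with mean $Q(w|S_t,W_{1,t})$. Truncate them at $\rho\le2^{n(J+\eta)}$. As above, the $L^1$ distance between their average and this mean is at most
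\[
2\,(Q^k)^{\otimes n}\big\{\rho>2^{n(J+\eta)}\big\}+\big(2^{n(J+\eta)}/N_2\big)^{1/2}.
\]
This bound does not depend on $t$, and it tends to zero because $R_2>J+\eta$. Hence the measure $\mu(m_0,k,l_1,U_t=u,W_{2,t}=w)$ is within expected $\ell^1$ distance $o(1)$ of
\[
\pi(m_0,k,l_1)\,Q(u,w|S_t,W_{1,t}).
\]
Now sum over the keys $k_2$ with $k_2(X_t(m_0))=s_2$. The symbol $Y_{1,t}$ does not depend on $k_2$. By (K2), the sum equals
\[
\pi(m_0,m_1)\,Q(s_2|S_{1,t})\,Q(u,w|Y_{1,t},s_2)=\pi(m_0,m_1)\,Q(u,s_2,w|Y_{1,t}),
\]
where the equality uses $W_1-S_1-S_2$.

\emph{Quantity \eqref{eq:c3}.} By (K1), each word $Y_i^n(m_0,m_i)$ is i.i.d. with law $Q_{Y_i}$. The law $\pi_{Y_{i,T}}$ is the average of the empirical distributions of these words, so the law of large numbers applies. \qed

\section{Examples}\label{app:ex}

In all three examples, $U=(B_1,B_2)$.

\subsection*{Example 1: The Sum Rate}

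Let $B_1,B_2$ be independent fair bits, $\mathcal V_i=\{0,1\}$, $c_i=\one\{v_i\ne b_i\}$ and $c_e=c_1+c_2$. Take $\bR=(1,r,r)$ with $0<r<\frac12$. A constant $W_0$ and $W_i=B_i$ give $\Gamma_e^\star=\hat\Gamma_e=0$.

Let $p\in(0,\frac12)$ have binary entropy $\frac12-r$. The binary rate-distortion function gives $\Phi(1+2r)\ge2p$. Passing each $B_i$ through its own binary symmetric channel with crossover $p$, with $S$ constant, gives $\Psi(\bR)\le2p$. By \eqref{eq:excess} and Lemma~\ref{lem:ach}, $\Gamma_e^n(\bR)\to2p>0$. So the upper bound of \cite{BL} fails and its lower bound is loose, even for a separable $c_e$.

\subsection*{Example 2: Keys and Replicas}

Let $U$ be uniform on the six ordered pairs of distinct elements of $\{1,2,3\}$. Decoder $\mathcal D_i$ either \emph{names} a value $b$ and pays $\one\{b\ne B_i\}$, or \emph{accuses} a value $b$ and pays $2-3\cdot\one\{b=B_j\}$. The encoder pays $1$ for each decoder $\mathcal D_i$ that does not name $B_i$. Each action is the unique best response to some belief, so (A1) and (A2) hold. We claim that, whatever $R_1$ and $R_2$ are,
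\[
\Psi(\bR)=0\iff R_0\ge\log6 .
\]

If $R_0\ge\log6$, take $S_i=B_i$. Conversely, consider a feasible law of cost $\varepsilon$. Fix $s_1$ and let $e=\E[c_e|s_1]$. Since $c_1\ge-c_e$, obedience against accusations gives
\begin{equation}\label{eq:acc}
Q(B_2=b|s_1)\le(2+e)/3\qquad\text{for all }b .
\end{equation}
Let $p(a)\ge p(a')\ge p(a'')$ be the probabilities, given $s_1$, that $\mathcal D_1$ names each of the three values. By \eqref{eq:acc} with $b=a''$, decoder $\mathcal D_2$ names $a$ or $a'$ with conditional probability at least $(1-4e)/3$. The two actions are independent given $s_1$, and equal names imply an error. So $e\ge p(a')(1-4e)/3$, which gives $p(a')\le7e$. Hence $Q(B_1\ne a|s_1)\le e+p(a')+p(a'')\le15e$.

By symmetry, each $S_i$ predicts $B_i$ with error at most $15\varepsilon$. As $\varepsilon\to0$, Fano's inequality forces $I(U;S)\to\log6$. This proves the claim.

By Theorem~\ref{thm:exact}(a), zero cost in the limit $R_2\downarrow0$ requires $R_0\ge\log6$, however large $R_1$ is. The constraints \eqref{eq:rep} with $L=0$ would allow zero cost at $(\log3,1,0)$, with $W_0$ constant and $W_i=B_i$. So the replicas are needed in the converse. Two distinct variables $S_1,S_2$ are needed in $\Psi$ as well. If $S_1=S_2$, then \eqref{eq:acc} gives $1-15\varepsilon\le(2+\varepsilon)/3$, that is, $\varepsilon\ge1/46$ at all rates.

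\subsection*{Example 3: Correlation across Letters}

Let $U=(0,0)$ with probability $\frac12$, and let $U$ be as in Example~2 otherwise. An action of $\mathcal D_i$ has three parts, whose costs add up:
\begin{itemize}
\item a \emph{report}, which names a value in $\{0,1,2,3\}$ or accuses a value in $\{1,2,3\}$, at the costs of Example~2;
\item a \emph{token} $\xi_i\in\{1,2,3\}$, at no cost;
\item a \emph{pass}, at no cost, or a \emph{bet} on some $x\in\{1,2,3\}$, at cost $3-4\cdot\one\{x=\xi_j\}$.
\end{itemize}
The encoder pays for the reports as in Example~2. In state $(0,0)$ it also pays $\one\{\text{both pass}\}-16\cdot\one\{\xi_1=\xi_2\}$. We claim that, for all $R_0\ge0$ and $R_1,R_2\ge2$,
\[
\Gamma_e^\star\le0,\qquad\Gamma_e^1\le0,\qquad\Gamma_e^n\ge1/164\quad\text{for all }n\ge2 .
\]
So $\overline\Gamma\le\Gamma_e^\star$ fails at arbitrarily large rates, and $(n\Gamma_e^n)$ is not subadditive. Our lower bound is at most $\Gamma_e^1$, so it is not asymptotically tight here.

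For the first two claims, take $W_i=B_i$. In every equilibrium the reports are correct names. In state $(0,0)$, both decoders know the state and act independently. If both pass with positive probability, then neither token takes any value with probability above $\frac34$. Each token law is then a mixture of permutations of $(\frac34,\frac14,0)$. The tokens thus agree with probability at least $\frac1{16}$, and the encoder's cost is at most $0$.

Now let $n\ge2$. Fix any $\sigma$ and deterministic optimal reports. Let $e_s$ be the encoder's expected report cost at stage $s$, and let $\bar e$ be its average over $s$. Let $\mathcal F_s$ be the event that some report at stage $s$ is not the correct name, so that $P(\mathcal F_s)\le e_s$. Tokens cost their owners nothing. Hence any token rules, together with optimal bets, complete the reports to an equilibrium. The rule $\xi_i=i$ leads to correct bets and to the encoder cost $\bar e$.

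Consider a second rule. At stage $t$, let $s=t+1$ modulo $n$. If $\mathcal D_i$ names a nonzero value at stage $s$, its token is that value; otherwise its token is $i$. Outside $\mathcal F_s$, the two tokens differ.

Suppose that $\mathcal D_i$ names a nonzero value at stage $s$. Since it does not accuse, its posterior probability of $B_{j,s}=x$ is at most $\frac23$ for each $x\ne0$. Moreover, $\xi_j=B_{j,s}$ outside $\mathcal F_s$. So it passes at stage $t$ unless its posterior probability of $\mathcal F_s$ is at least $\frac1{12}$. By Markov's inequality, this exception has probability at most $12e_s$. Therefore
\[
P\big(U_t=(0,0),\text{ both pass at stage }t\big)\ge P\big(U_t=(0,0),\,U_s\ne(0,0)\big)-25e_s=\tfrac14-25e_s .
\]
The second equilibrium costs the encoder at least $\bar e+\frac14-25\bar e-16\bar e$. The worst equilibrium thus costs at least $\max\{\bar e,\frac14-40\bar e\}\ge1/164$.

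\end{document}
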